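# Novel Document Detection and Duality of Entropy in ℓ₁, up to an Iterated Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

A document in a stream can be called novel when it is far in ℓ₁ from every past document, or when it is far from every mixture of past documents. The second rule is the one behind ℓ₁-dictionary methods. We compare the worst-case numbers of alarms of the two rules on an arbitrary convex family of documents. At a fixed threshold, the first is at most a fixed power of the second, once the threshold of the second is divided by an iterated logarithm. The bound does not depend on the vocabulary.

The same argument nearly settles Pietsch's duality problem for ℓ₁. For every compact operator $T$ from a real Banach space into $L_1$, the entropy numbers satisfy $e_{Cn}(T^*)\le C\log^*\! n\; e_n(T)$ and $e_{Cn}(T)\le C\log^*\! n\; e_n(T^*)$. Their $\ell_p$ and weak $\ell_p$ norms are equivalent, with constants depending only on $p$. Finally, we bound the entropy of a symmetric convex set by the logarithm of the number of linear tests that approximate the ℓ₁-norm on it. For this last bound, the iterated logarithm is optimal.

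## 1 Introduction

There are two standard ways to decide whether an arriving document is new. First story detection compares it with its nearest neighbor among past documents [14]. Dictionary methods try to reconstruct it as a non-negative combination of atoms that summarize the past, and they measure the error in ℓ₁. Kasiviswanathan, Wang, Banerjee and Melville [10] gave an online algorithm of the second kind, motivated by experiments that favored it over nearest neighbors. This raises a basic question: how many fewer alarms can a detector be guaranteed to raise because it may use mixtures?

Take the dictionary to be the entire past. The largest possible number of alarms is then a *packing number* for the first rule and a *convexified packing number* for the second. The comparison of these two numbers is the main step in the approach of Artstein, Milman, Szarek and Tomczak-Jaegermann [2] to a problem of Pietsch [15]. That problem asks whether an operator and its adjoint have equivalent entropy numbers. The answer is positive if one of the two spaces is K-convex [2], that is, if it does not contain the spaces $\ell_1^m$ uniformly. It was recently shown to be negative in general, already for coverings by a cube [13]. The norm used for documents is covered by neither result.

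We show that in ℓ₁ both comparisons hold, independently of the dimension, with a loss of $O(\log^* n)$ in the scale, where $n$ is the entropy. For entropy of polynomial growth, only a constant is lost. We also show that the iterated logarithm is the right answer to a closely related question about norming sets. We do not know whether it can be removed from the alarm comparison or from the duality theorem.

The proof separates a random vector into a bounded part and rare spikes. Spikes are cheap to locate, because many independent copies can be averaged without their spikes colliding, and a single test then serves all the copies. Vectors bounded by $R$ times a reference measure can be handled in $O(\log R)$ rounds of online learning. So spikes of rarity $r$ pay for enough rounds to reach rarity $e^{\sqrt r}$, and $O(\log^* n)$ stages suffice.

**Related Work.** König and Milman [11] proved duality for entropies at least proportional to the dimension. Tomczak-Jaegermann [17] proved the equivalence of norms of the two entropy sequences when one space is Hilbertian. Bourgain, Pajor, Szarek and Tomczak-Jaegermann [5] extended this to uniformly convex spaces. Full duality was proved for Hilbert space in [1] and for K-convex spaces in [2]. The constants in [2] depend on the K-convexity constant, which for $\ell_1^m$ grows with $m$. Convexified packing has recently been studied in Hilbert geometry [3], and entropy duality is used in learning theory in [8]. Our bound for norming sets is an analogue, for convex sets, of the fact that a subspace of $L_1$ which embeds well into $\ell_\infty^N$ has dimension $O(\log N)$ [6].

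Several ingredients are borrowed. The splitting into bounded and nearly disjoint parts goes back to Kadec and Pełczyński [9]. The use of uniform convexity follows [5, 2], and the summation over scales in Section 5 follows [1, 2]. Solving a game by a no-regret algorithm is as in [7]. Sharing one message among independent copies is the usual direct-sum argument of information theory.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the ℓ₁-norm on $\mathbb R^m$, $B$ for its unit ball, and $Q=[-1,1]^m$. Elements of $Q$ are called *tests*. Absolute values, positive parts, products and inequalities of vectors are taken coordinatewise. Sets denoted by $K$ are nonempty, compact and convex, and "symmetric" means $K=-K$. For symmetric $K$, put $\|u\|_K=\max_{s\in K}\langle s,u\rangle$ and $K^\circ=\{u:\|u\|_K\le1\}$.

The letters $C,c$ denote positive absolute constants, which may change from line to line. For $n\ge 2$, $\log^* n$ is the number of applications of $\ln$ needed to bring $n$ to at most 1. All random variables take finitely many values, and $I(\cdot\,;\cdot)$ is mutual information in nats.

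**Four Counts.** For $\varepsilon>0$ we use the following quantities.

- $M(K,\varepsilon)$ is the largest number of points of $K$ with pairwise distances greater than $\varepsilon$.
- $\widehat M(K,\varepsilon)$ is the largest length of a sequence in $K$ in which each point is at distance greater than $\varepsilon$ from the convex hull of its predecessors.
- $M^*(K,\varepsilon)$, for symmetric $K$, is the largest number of tests with pairwise $\|\cdot\|_K$-distances greater than $\varepsilon$.
- $\nu(K,\varepsilon)$, for symmetric $K$, is the least size of a *norming set*: a set $V\subset Q$ with $\max_{u\in V}\langle u,s\rangle\ge\|s\|-\varepsilon$ for all $s\in K$.

Clearly $\widehat M\le M$. A packing number at scale $\varepsilon$ lies between the covering numbers at scales $\varepsilon$ and $\varepsilon/2$.

**Online Learning Background.** We use two standard facts. First, for $1<p\le2$, half the square of an $L_p$-norm is $(p-1)$-strongly convex for that norm [4]. Second, suppose a regularizer is 1-strongly convex and takes values in $[0,D]$. Then follow-the-regularized-leader has regret at most $2L\sqrt{DT}$ on any $T$ concave $L$-Lipschitz rewards [16, Theorem 2.11].

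**Lemma 2.1.** *Let $w\ge0$ with $\|w\|\le\rho$, where $\rho\ge3$. On $A_w=\{a\in B:|a|\le w\}$ there is a function $\psi$ with values in $[0,4\ln\rho]$ that is 1-strongly convex for $\|\cdot\|$.*

*Proof.* Work on the support of $w$. Put $\pi=w/\rho$, $p=1+1/\ln\rho$, and $|a|_p=(\sum_\omega\pi_\omega|a_\omega/\pi_\omega|^p)^{1/p}$. Hölder's inequality gives $|a|_p\ge\|a\|$. On $A_w$ we have $|a|_p^p\le\rho^{p-1}\|a\|\le e$. Take $\psi(a)=|a|_p^2/(2(p-1))$. □

## 3 Novel Document Detection Using Mixtures

**Novel Document Detection Task.** As in [10], a document is a non-negative vector of unit ℓ₁-norm. Documents arrive in arbitrary order from a convex family $K$, for example all mixtures of a given collection of topics. The *nearest-neighbor detector* raises an alarm when the new document is farther than $\zeta$ from each past document. The *mixture detector* raises an alarm when it is farther than $\zeta$ from their convex hull. Over all streams from $K$, the largest numbers of alarms are exactly $M(K,\zeta)$ and $\widehat M(K,\zeta)$.

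**Sparse Coding and Mixtures.** The score used in [10] is
$$l(y,A)=\min_{x\ge0}\|y-Ax\|+\lambda\|x\|.$$
Let $0\le\lambda<1$, let the columns of $A$ be the past documents, and let $d$ be the distance from $y$ to their convex hull. Then
$$\tfrac{1-\lambda}{2}\,d\le l(y,A)-\lambda\le d .$$
The upper bound follows by restricting to $\|x\|=1$. For the lower bound, note that $\big|1-\|x\|\big|\le\|y-Ax\|$, which also gives $d\le2\|y-Ax\|$. So thresholding $l-\lambda$ with this dictionary is the mixture detector, up to a factor $2/(1-\lambda)$ in the threshold.

**Number of Alarms.** Our first result reverses the inequality $\widehat M\le M$.

**Theorem 3.1.** *Let $K\subset B$ be compact and convex, $0<\zeta\le1$ and $n\ge2$.*

*(i) If $\widehat M(K,c\zeta/\log^*n)\le e^n$, then $M(K,\zeta)\le e^{Cn\ln(4/\zeta)}$.*

*(ii) If $K$ is symmetric and $\nu(K,c\zeta/\log^*n)\le e^n$, the same conclusion holds.*

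*(iii) Let $p>0$. If $\ln\widehat M(K,\varepsilon)\le \Lambda\varepsilon^{-p}$ for all $\varepsilon>0$, then $\ln M(K,\varepsilon)\le C_p\Lambda\varepsilon^{-p}$ for all $\varepsilon>0$, where $C_p$ depends only on $p$.*

**Documents versus Tests.** The second result compares the number of distinguishable points of $K$ with the number of distinguishable tests. Here $K$ need not lie in $B$.

**Theorem 3.2.** *Let $K\subset\mathbb R^m$ be compact, convex and symmetric. Put $h(\varepsilon)=\ln M(K,\varepsilon)$ and $h^*(\varepsilon)=\ln M^*(K,\varepsilon)$.*

*(i) If $n\ge2$ and one of $h(\varepsilon),h^*(\varepsilon)$ is at most $n$, then both $h$ and $h^*$ are at most $Cn$ at scale $C\varepsilon\log^*n$.*

*(ii) For each $p>0$, the quantities $\sup_\varepsilon\varepsilon^ph(\varepsilon)$ and $\int_0^\infty\varepsilon^{p-1}h(\varepsilon)\,d\varepsilon$ are equivalent to those for $h^*$, with constants depending only on $p$.*

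Recall that $e_k(T)$ is the infimum of the radii for which $2^{k-1}$ balls cover the image under $T$ of the unit ball.

**Corollary 3.3.** *There is an absolute integer $C$ such that, for every compact operator $T$ from a real Banach space into an $L_1$-space and every $n\ge2$,*
$$e_{Cn}(T^*)\le C\log^*\!n\;e_n(T),\qquad e_{Cn}(T)\le C\log^*\!n\;e_n(T^*).$$
*For each $p>0$, both $\sum_ke_k(T)^p$ and $\sup_kk^{1/p}e_k(T)$ are equivalent to the same quantities for $T^*$, with constants depending only on $p$.*

**Size of the Loss.** In Theorem 3.1(ii), $\log^*n$ cannot be replaced by any function that is $o(\log^*n)$.

**Theorem 3.4.** *For every integer $a\ge2$ there are a dimension $m$, a symmetric compact convex set $K\subset B$, and a number $n\ge a$ with $\log^*n\le Ca$, such that*
$$\nu(K,7/a)\le e^n\qquad\text{and}\qquad M(K,1/2)\ge e^{an/3}.$$

## 4 Describing Documents and Tests with Little Information

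In this section $K\subset B$ and $0<\delta\le1/4$. We call $K$ *$(\delta,n)$-tame* if one of the following holds:

- (T1) $\widehat M(K,\delta)\le e^n$;
- (T2) $K$ is symmetric and $\nu(K,\delta)\le e^n$.

**Proof Flow.** To bound a separated set, we draw a uniformly random element and describe it approximately by a message of small mutual information. Fano's inequality then bounds the size of the set. Lemma 4.2 provides cheap tests for spikes. Lemma 4.3 uses them to describe a point of $K$, moving from the rarest spikes to the most common. Lemma 4.4 uses them to describe a test, moving in the opposite direction. Theorem 4.5 adds up the stages.

### 4.1 Cheap Tests for Spikes

**Lemma 4.1.** *Let $Y\subset K$ be finite. Consider a family of affine functions with linear parts in $Q$, whose pointwise maximum $G$ is attained on $Y$. Some subfamily of at most $\widehat M(K,\delta)$ functions has maximum at least $G-\delta$ on $Y$.*

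*Proof.* Call $y$ served if a chosen function is at least $G(y)-\delta$ at $y$. Repeatedly take an unserved point $y_t$ with the largest value of $G$, and choose $g_t$ with $g_t(y_t)=G(y_t)$. For $t>s$,
$$g_s(y_t)<G(y_t)-\delta\le g_s(y_s)-\delta.$$
So $y_s$ is farther than $\delta$ from the convex hull of the later points. Now reverse the sequence. □

**Lemma 4.2.** *Let $K$ be $(\delta,n)$-tame and $r\ge4\delta^{-6}$. Let $f$ be a random point of $K$, and put $\mu=\mathbb E|f|$ and $f^\sharp=(|f|-\delta r\mu)_+$. There is a random test $\theta$, generated from $f$ and fresh randomness, such that*
$$I(f;\theta)\le\frac{4n}{\delta^4r},\qquad\langle\mu,|\mathbb E\theta|\rangle\le\delta,\qquad\mathbb E\langle\theta,f\rangle\ge\mathbb E\|f^\sharp\|-12\delta.\tag{1}$$
*Under (T1), it also satisfies*
$$\mathbb E\big[\langle|\theta|,|f|\rangle-\langle\theta,f\rangle\big]\le7\delta,\qquad\mathbb E\langle1-|\theta|,f^\sharp\rangle\le5\delta.\tag{2}$$
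*In either case,*
$$r\ge2n\delta^{-6}\quad\Longrightarrow\quad\mathbb E\|f^\sharp\|\le15\delta.\tag{3}$$

*Proof.* Put $k=\lfloor\delta^4r/2\rfloor\ge\delta^4r/4$ and $\beta=\delta^{-3}$. Let $f_1=f$, and let $f_2,\dots,f_k$ be independent copies. Set
$$F=\frac1k\sum_if_i,\qquad\widetilde F=\frac1k\sum_i|f_i|,\qquad\Delta=(\widetilde F-|F|-\delta^{-2}\mu)_+ .$$

*Spikes rarely cancel.* We claim that $\mathbb E\|\Delta\|\le4\delta$. Fix a coordinate where $\mu>0$. Call $i$ large if $|f_i|>k\mu/\delta$ there; this has probability at most $\delta/k$. We have
$$\widetilde F-|F|\le\frac2k\Big(\sum_i|f_i|-\max_i|f_i|\Big)\le2Y+2Z,$$
where
$$Y=\frac1k\sum_i|f_i|\,\mathbf 1[i\text{ is not large}],\qquad Z=\frac1k\sum_i|f_i|\,\mathbf 1[\text{some }j\ne i\text{ is large}].$$
By independence, $\mathbb EZ\le\delta\mu$ and $\mathbb EY^2\le\mu^2+\mu^2/\delta\le2\mu^2/\delta$. Since $(2Y-x)_+\le Y^2/x$ for $x>0$, we get $\mathbb E\Delta\le4\delta\mu$. Summing over coordinates proves the claim.

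Also, $\sum_i(x_i-x)_+\le(\sum_ix_i-x)_+$ for non-negative numbers, and $\delta r/k\ge2\beta$. Therefore
$$\frac1k\sum_if_i^\sharp\le(\widetilde F-2\beta\mu)_+\le(|F|-\beta\mu)_++\Delta.\tag{4}$$

*Case (T1).* By convexity, $F\in K$. Apply Lemma 4.1 to the possible values of $F$ and the functions $y\mapsto\langle\theta,y\rangle-\beta\langle\mu,|\theta|\rangle$, $\theta\in Q$. This gives a function $\theta=\theta(F)$ with at most $e^n$ values and
$$\|(|F|-\beta\mu)_+\|-\langle\theta,F\rangle+\beta\langle\mu,|\theta|\rangle\le\delta.\tag{5}$$
The pairs $(f_i,\theta)$ all have the same law. As the $f_i$ are independent,
$$k\,I(f;\theta)\le I(f_1,\dots,f_k;\theta)\le n.$$
Now use (5) together with $\theta F-\beta\mu|\theta|\le|\theta|(|F|-\beta\mu)\le|\theta|(|F|-\beta\mu)_+$. We obtain
$$\langle\mu,|\theta|\rangle\le2\delta^3,\qquad\langle|\theta|,|F|\rangle-\langle\theta,F\rangle\le\delta,\qquad\langle1-|\theta|,(|F|-\beta\mu)_+\rangle\le\delta.$$
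The first expectation in (2) equals $\mathbb E[\langle|\theta|,\widetilde F\rangle-\langle\theta,F\rangle]$, which is at most $\delta+2\delta+4\delta$. The second is at most $\delta+4\delta$ by (4). The last two bounds in (1) follow, since $f^\sharp\le|f|$.

*Case (T2).* Replace each $f_i$ by $\tau_if_i$, with independent uniform signs $\tau_i$. Then $F\in K$, and the claim and (4) remain valid. Choose $u=u(F)$ from the norming set with $\langle u,F\rangle\ge\|F\|-\delta$, and put $\theta=\tau_1u$. Then
$$I(f;\theta)\le I(f_1;u\mid\tau_1)\le I(f_1,\tau_1;u)\le n/k.$$
By exchangeability, $\mathbb E\theta=\mathbb E[u\cdot\frac1k\sum_i\tau_i]$, so $|\mathbb E\theta|\le k^{-1/2}\le\delta$. By (4),
$$\mathbb E\langle\theta,f\rangle=\mathbb E\langle u,F\rangle\ge\mathbb E\|f^\sharp\|-5\delta.$$

*Proof of (3).* Here $I(f;\theta)\le2\delta^2$. Pinsker's inequality gives
$$\mathbb E\langle\theta,f\rangle\le\langle\mathbb E\theta,\mathbb Ef\rangle+\sqrt{2I(f;\theta)}\le3\delta.$$
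Now use the last bound in (1). □

### 4.2 Describing a Document

Let $f$ be a random point of $K$. For a message $W$ jointly distributed with $f$, define the remaining spike mass
$$\sigma_r(W)=\mathbb E\big\|\big(|f|-r\,\mathbb E[\,|f|\mid W]\big)_+\big\|.$$

**Lemma 4.3.** *Let $K$ be $(\delta,n)$-tame, let $R\ge3$, and let $W$ be a message.*

*(a) For $r\ge4\delta^{-6}$ there is a message $W'$ with*
$$\sigma_r(W')\le\sigma_R(W)+14\delta,\qquad I(f;W')\le I(f;W)+\frac{Cn\ln R}{\delta^6r}.$$

*(b) There is a message $W'$ with*
$$\mathbb E\|f-\mathbb E[f\mid W']\|\le2\sigma_R(W)+3\delta,\qquad I(f;W')\le I(f;W)+\frac{Cn\ln R}{\delta^2}.$$

*Proof.* Let $w=R\,\mathbb E[\,|f|\mid W]$, and let $\bar f$ be $f$ clipped to $[-w,w]$. Then $\mathbb E\|f-\bar f\|=\sigma_R(W)$. Put $T=\lceil8\delta^{-2}\ln R\rceil$. Starting with $W_0=W$, we append tests, $W_{t+1}=(W_t,\theta_t)$, as specified below.

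Given $W$, the martingale $a_t=\mathbb E[\bar f\mid W_t]$ stays in $A_w$. By Lemma 2.1,
$$\sum_{t<T}\mathbb E\|a_{t+1}-a_t\|^2\le2\,\mathbb E[\psi(a_T)-\psi(a_0)]\le8\ln R.$$
So some deterministic $t<T$ has $\mathbb E\|a_{t+1}-a_t\|\le\delta$. We take $W'=W_t$ for this $t$.

For (a), each $\theta_t$ is given by Lemma 4.2, applied to the conditional law of $f$ given $W_t$. Each step adds at most $4n/(\delta^4r)$ to the information. Since $|a_t|\le\mathbb E[\,|f|\mid W_t]$, the second bound in (1) gives $\mathbb E\langle\theta_t,a_t\rangle\le\delta$. Hence, for the chosen $t$,
$$\sigma_r(W_t)-12\delta\le\mathbb E\langle\theta_t,f\rangle\le\sigma_R(W)+\mathbb E\langle\theta_t,a_{t+1}\rangle\le\sigma_R(W)+2\delta.$$

For (b), put $z_t=\mathbb E[f\mid W_t]$. Choose $\theta_t$ from a list of at most $e^n$ tests determined by $W_t$, so that $\langle\theta_t,f-z_t\rangle\ge\|f-z_t\|-2\delta$. Under (T1) the list comes from Lemma 4.1. Under (T2) the norming set works, because $(f-z_t)/2\in K$. Each step adds at most $n$ to the information, and for the chosen $t$,
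$$\mathbb E\|f-z_t\|-2\delta\le\mathbb E\langle\theta_t,z_{t+1}-z_t\rangle\le\delta+2\sigma_R(W).\qquad\square$$

### 4.3 Describing a Test

Now let $K$ be symmetric and let $u$ be a random test. An *$r$-state* consists of a random test $u'$ and a message $W$, jointly distributed with $u$, together with a test $v=v(W)$, such that
$$\mathbb E|u'_\omega-v_\omega|\le1/r\quad\text{for every coordinate }\omega.$$
Here $u'$ is a substitute for $u$, and $v$ is the receiver's estimate of it. Taking $u'=u$, a constant message and $v=0$ gives a 1-state.

**Lemma 4.4.** *Let $K$ be symmetric with $\widehat M(K,\delta)\le e^n$, and let $R\ge3$. From an $r$-state $(u',W)$ with $r\ge4\delta^{-6}$ one can obtain an $R$-state $(u'',W')$ with*
$$\mathbb E\|u''-u'\|_K\le19\delta,\qquad I(u;W')\le I(u;W)+\frac{Cn\ln R}{\delta^6r}.$$
*From a 1-state one can do the same, with $Cn\delta^{-2}\ln R$ as the last term.*

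*Proof.* Put $\rho=3R$ and $T=\lceil64\delta^{-2}\ln\rho\rceil$. Fix a probability vector $\pi$ for the moment. The sender runs follow-the-regularized-leader on $A_{\rho\pi}$, with the regularizer of Lemma 2.1 and the rewards
$$\phi_t(a)=\max_{s\in K}\big(\langle s,u'\rangle-\|s-a\|\big)-\langle a,v_t\rangle.$$
For $v_t\in Q$ these rewards are concave and 2-Lipschitz. Round $t$ has three steps.

i. The learner plays $a_t$. Let $s_t$ attain the maximum above at $a=a_t$.

ii. The sender transmits a test $\theta_t$, generated from $s_t$ by Lemma 4.2 applied to the unconditional law of $s_t$.

iii. Both sides set $v_t=(1-|\theta_t|)v+\theta_t\in Q$.

The new estimate is $\bar v=\frac1T\sum_tv_t$. Since $\theta_t$ depends on everything before it only through $s_t$, each round adds at most $I(s_t;\theta_t)\le4n/(\delta^4r)$ to the information about $u$.

*Each round has small error.* Since $|u'|\le1$,
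$$\langle s_t,u'-v_t\rangle\le\big\langle1-|\theta_t|,\,|s_t|\,|u'-v|\big\rangle+\langle|\theta_t|,|s_t|\rangle-\langle\theta_t,s_t\rangle.$$
For any random $s\in K$, with $\mu=\mathbb E|s|$, we have
$$|s|\,|u'-v|\le2s^\sharp+\delta r\mu\,|u'-v|,\qquad\mathbb E\big\|\delta r\mu\,|u'-v|\big\|\le\delta.\tag{6}$$
By (2) and (6), $\mathbb E\langle s_t,u'-v_t\rangle\le18\delta$.

When starting from a 1-state, replace steps ii and iii by transmitting a test $v_t$ with $\langle v_t,s_t\rangle\ge\|s_t\|-\delta$. By Lemma 4.1 it can be chosen from at most $e^n$ values, and it gives $\langle s_t,u'-v_t\rangle\le\delta$.

*The new substitute.* Consider the compact convex set
$$E=\{x\in Q:\langle\pi,|x-\bar v|\rangle\le2/\rho\}.$$
For $s\in K$ let $S=\{\omega:|s_\omega|>\rho\pi_\omega\}$, so that $\pi(S)\le1/\rho$. Let $x$ equal $\operatorname{sign}(s)$ on $S$ and $\bar v$ elsewhere, and let $a=s\mathbf 1_{S^c}$. Then $x\in E$, $a\in A_{\rho\pi}$, and
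$$\begin{aligned}\langle s,u'-x\rangle&=\langle s,u'\rangle-\|s-a\|-\langle a,\bar v\rangle\le\frac1T\sum_t\phi_t(a)\\&\le\frac1T\sum_t\phi_t(a_t)+\delta\le\frac1T\sum_t\langle s_t,u'-v_t\rangle+\delta .\end{aligned}$$
The second inequality is the regret bound $8\sqrt{T\ln\rho}\le\delta T$. The third uses $v_t\in Q$. By the minimax theorem, a single $u''\in E$ satisfies this bound for all $s\in K$. Thus $\mathbb E\|u''-u'\|_K\le19\delta$.

*Removing $\pi$.* For each $\pi$, the vector $q^\pi=\mathbb E|u''-\bar v|$ satisfies $\langle\pi,q^\pi\rangle\le2/\rho$. Some finite convex combination of these vectors has all coordinates below $3/\rho=1/R$. Otherwise, separation would give a probability vector $\pi_0$ with $\langle\pi_0,q^\pi\rangle\ge3/\rho$ for all $\pi$, which fails at $\pi=\pi_0$. Draw $\pi$ according to this combination, independently of everything else, and include it in the message. □

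### 4.4 Adding Up the Stages

Put $r_0=1$, let $r_1$ be a large absolute constant, and put $r_{j+1}=\exp(\sqrt{r_j})$ for $j\ge1$. Call $\delta_0,\dots,\delta_J$, with $J\ge1$, *admissible* if
$$\delta_j\ge2^{-j}/1600\quad\text{for all }j,\qquad\sum_j\delta_j\le1/400.$$
We fix $r_1$ so large that $r_{j+2}\ge e^{r_j}$ and $r_j^{1/6}\ge4(1600\cdot2^j)^6$ for all $j\ge1$. In particular, $r_j^{1/6}\ge4\delta_j^{-6}$ for $j\ge1$.

**Theorem 4.5.** *Let $\delta_0,\dots,\delta_J$ be admissible. Suppose that $K\subset B$ is $(\delta_j,n_j)$-tame for each $j$, and that $n_J\le\sqrt{r_J}$. Then*
$$\ln M(K,1/2)\le C\sum_{j<J}n_jr_j^{-1/3}.\tag{7}$$
*If $K$ is symmetric and (T1) holds for each $j$, the same bound holds for $\ln M^*(K,1/2)$.*

*Proof.* In both parts, stage $j$ uses the parameters $(\delta,n,r,R)=(\delta_j,n_j,r_j,r_{j+1})$. For $j\ge1$ it adds at most $Cn_j\delta_j^{-6}r_j^{-1/2}\le Cn_jr_j^{-1/3}$ to the information. Stage 0 adds at most $Cn_0$. Note also that $r_J\ge2n_J\delta_J^{-6}$.

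Let $f$ be uniform on a set $X\subset K$ with pairwise distances greater than $1/2$. For a constant message, (3) gives $\sigma_{r_J}\le15\delta_J$. Apply Lemma 4.3(a) for $j=J-1,\dots,1$, and then Lemma 4.3(b) for $j=0$. The resulting message $W$ satisfies
$$\mathbb E\|f-\mathbb E[f\mid W]\|\le30\sum_j\delta_j\le1/8.$$
So $W$ identifies $f$ with probability at least $1/2$. Fano's inequality gives $\ln|X|\le2I(f;W)+2\ln2$.

For the second part, let $u$ be uniform on a set of tests with pairwise $\|\cdot\|_K$-distances greater than $1/2$. Start from the 1-state described above and apply Lemma 4.4 for $j=0,\dots,J-1$. In the final $r_J$-state, choose $s\in K$ attaining $\|u'-v\|_K$. By (3) and (6), $\mathbb E\|u'-v\|_K\le31\delta_J$. Hence $\mathbb E\|u-v\|_K\le31\sum_j\delta_j\le1/8$, and Fano's inequality applies again.

If either separated set has two elements, then $K$ contains two points at distance greater than $1/2$. In that case $n_0\ge\ln2$, which absorbs the additive constant. □

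We use two admissible choices:
$$\text{(A)}\quad\delta_j=\frac{2^{-j}}{1600}+\frac1{800(J+1)},\qquad\qquad\text{(B)}\quad\delta_j=\frac{2^{-j}}{1600}.$$
With (A), given $n\ge2$ and an absolute constant $C$, we can take $J=O(\log^*n)$ so that $\sqrt{r_J}\ge CJ^2n$. Then every $\delta_j$ is at least $c/\log^*n$.

With (B), we take $n_j=\ln\widehat M(K,\delta_j)$. A volume bound gives $n_J\le m\ln(3/\delta_J)$, so $n_J\le\sqrt{r_J}$ for large $J$. Thus (7) always holds when the sum is extended over all $j$.

## 5 From One Scale to All Scales

### 5.1 Proof of Theorem 3.1

Let $X_0\subset K$ have pairwise distances greater than $\zeta$. Let $X_{i+1}$ be a maximal subset of $X_i$ with pairwise distances greater than $2^{i+1}\zeta$. Each point of $X_i$ is within $2^{i+1}\zeta$ of $X_{i+1}$. Therefore
$$\ln M(K,\zeta)\le\sum_{i\ge0}\max_{y\in K}\ln M\Big(\frac{K-y}{2^{i+1}\zeta}\cap B,\ \frac12\Big).\tag{8}$$
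This holds for every compact convex $K$. If $K\subset B$, only the terms with $2^i\zeta<2$ are nonzero.

Each set $K'$ in the $i$th term is convex, and $\widehat M(K',\delta)\le\widehat M(K,2^{i+1}\zeta\delta)$. Under the hypothesis of (i), Theorem 4.5 with choice (A) bounds each term by $Cn$. This proves (i).

For (ii), $K'$ lies in the symmetric set $K''=(2^i\zeta)^{-1}K\cap B$, and $\nu(K'',\delta)\le\nu(K,2^i\zeta\delta)$. Apply Theorem 4.5 to $K''$ in the same way.

For (iii), choice (B) bounds (8) by
$$C\Lambda\sum_{i,j\ge0}r_j^{-1/3}(2^{i+1}\zeta\delta_j)^{-p}\le C_p\Lambda\zeta^{-p}.\qquad\square$$

### 5.2 Proof of Theorem 3.2

For symmetric $K$ and $\gamma>0$, put $K_\gamma=\gamma K\cap B$.

**Lemma 5.1.** *With $\gamma=4/\varepsilon$,*
$$h(\varepsilon)\le\sum_{i\ge0}\ln M(K_{2^{-i}\gamma},1/2),\qquad h^*(\varepsilon)\le2\sum_{i\ge0}\ln M^*(K_{2^{-i}\gamma},1/2).$$

*Proof.* The first bound follows from (8) and $K-y\subset2K$.

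For the second, note that $(K_t)^\circ\subset K^\circ/t+Q$ for every $t>0$. A maximal separated set $V_t$, of size at most $M^*(K_t,1/2)$, therefore satisfies
$$Q\subset V_t+\frac1{2t}K^\circ+\frac12Q.$$
Iterate this inclusion with $t=2^{-i/2}\gamma$ for $i=0,1,\dots$. The coefficient of $K^\circ$ is at most $\sum_i2^{-i/2}/(2\gamma)<2/\gamma=\varepsilon/2$. The remaining multiple of $Q$ tends to zero in $\|\cdot\|_K$. So $Q$ is covered at radius $\varepsilon/2$ by at most $\prod_iM^*(K_{2^{-i/2}\gamma},1/2)$ points. Pair consecutive factors and use monotonicity. □

**Lemma 5.2.** *For $\gamma>0$ and $0<\delta<1$,*
$$\sum_{i\ge0}\ln\widehat M(K_{2^{-i}\gamma},\delta)\le C\ln^2(2/\delta)\,\min\Big\{h\Big(\frac\delta{16\gamma}\Big),h^*\Big(\frac\delta{16\gamma}\Big)\Big\}.$$

*Proof.* Let $b$ be the least power of two with $b\ge16/\delta$, and put $\gamma_i=\gamma b^{-i}$. Only finitely many $i$ contribute to the sums below.

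Choose each $x_i$ from a set in $K_{\gamma_i}$ with pairwise distances greater than $\delta$. The point $\sum_i2^{-i-1}x_i/\gamma_i$ lies in $K$. If $i$ is the largest index at which two choices differ, the resulting points are at distance greater than
$$\frac1\gamma\Big(\frac\delta2(b/2)^i-\sum_{l<i}(b/2)^l\Big)\ge\frac\delta{4\gamma}.$$
Hence $\sum_i\ln M(K_{\gamma_i},\delta)\le h(\delta/(4\gamma))$.

Next choose each $u_i$ from a set of tests with pairwise $\|\cdot\|_{K_{\gamma_i}}$-distances greater than $\delta$. The point $\frac12\sum_ib^{-i}u_i$ lies in $Q$. Let $i$ be the smallest index at which two choices differ, and let $s\in K_{\gamma_i}$ witness that difference. Evaluating at $s/\gamma_i\in K$ shows that the resulting points are at distance greater than
$$\frac1{2\gamma}\Big(\delta-\frac2{b-1}\Big)\ge\frac\delta{4\gamma}.$$
Hence $\sum_i\ln M^*(K_{\gamma_i},\delta)\le h^*(\delta/(4\gamma))$.

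Splitting the dyadic scales into $\log_2b$ progressions, we obtain
$$\sum_i\ln M(K_{2^{-i}\gamma},\delta)\le C\ln(2/\delta)\,h(\delta/(4\gamma)),\tag{9}$$
and the same inequality for $M^*$ and $h^*$. Since $\widehat M\le M$, this proves the bound with $h$.

For the bound with $h^*$, let $L\subset B$ be symmetric, and let $(y_t)$ be a sequence counted by $\widehat M(L,\delta)$. By separation, there are tests $u_t$ with $\langle u_t,y_t-y_s\rangle>\delta$ for all $s<t$. Partition $Q$ into at most $M^*(L,\delta/4)$ cells of $\|\cdot\|_L$-diameter at most $\delta/2$. If $s<t$ and $u_s,u_t$ share a cell, then
$$\langle u_t,y_t\rangle>\langle u_s,y_s\rangle+\delta/2.$$
These values lie in $[-1,1]$, so $\widehat M(L,\delta)\le(5/\delta)M^*(L,\delta/4)$. Moreover, $\widehat M(L,\delta)\ge2$ implies $M^*(L,\delta/4)\ge2$. Therefore
$$\ln\widehat M(L,\delta)\le C\ln(2/\delta)\ln M^*(L,\delta/4).$$
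Now apply the starred form of (9) with $\delta/4$. □

*Proof of Theorem 3.2.* Let $h_-=\min(h,h^*)$ and $h_+=\max(h,h^*)$. Apply Theorem 4.5 to each term of Lemma 5.1, and sum over $i$ by Lemma 5.2. Since $\ln(2/\delta_j)\le C(j+1)$, we get
$$h_+(\varepsilon)\le C\sum_j(j+1)^2\,r_j^{-1/3}\,h_-(\delta_j\varepsilon/64).\tag{10}$$

For (i), suppose $h_-(\varepsilon_0)\le n$. Use choice (A) and $\varepsilon=64\cdot800(J+1)\varepsilon_0$. Every value of $h_-$ in (10) is then at most $n$. Lemma 5.2 gives $n_J\le CJ^2n\le\sqrt{r_J}$ for each term, so Theorem 4.5 does apply. Hence $h_+(\varepsilon)\le Cn$.

For (ii), use choice (B), for which (10) holds for every $\varepsilon$. Multiply by $\varepsilon^p$ and take the supremum, or multiply by $\varepsilon^{p-1}$ and integrate. The series $\sum_j(j+1)^22^{jp}r_j^{-1/3}$ converges for every $p$. □

*Proof of Corollary 3.3.* First let $T$ map into $\ell_1^m$, and let $K$ be the closure of the image of the unit ball. Then $\|T^*u\|=\|u\|_K$. The number of $k$ with $e_k(T)>\varepsilon$ is comparable to $h(\varepsilon)$, up to constant factors in the value and the scale. The same holds for $T^*$ and $h^*$. So the claims follow from Theorem 3.2.

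A compact operator into $L_1$ is a norm limit of operators $ET$, where $E$ is a contractive projection onto an isometric copy of some $\ell_1^m$. We have $e_k(ET)\le e_k(T)$ and $e_k(ET)\to e_k(T)$, and likewise for the adjoints. All the inequalities therefore pass to the limit. □

## 6 The Iterated Logarithm Is Needed for Norming Sets

We now prove Theorem 3.4. Each document will have $a$ layers of equal mass. Any test on one layer can be imitated by a cheap test on the next, so only one layer's worth of the norm is lost.

**Parameters.** Put $\delta=1/a$, $q_1=1$ and $p_1=1/2$. For $j<a$ define
$$\kappa_j=\sqrt{(1-p_j)/p_j},\qquad\eta_j=\delta(1+\kappa_j)^{-q_j},\qquad R_j=\lceil q_j/\eta_j^2\rceil,$$
$$d_j=a^2R_j,\qquad b_j=aR_jd_j,\qquad q_{j+1}=q_jb_j,\qquad p_{j+1}=1/(aR_j).$$
Let $H$ be a large multiple of $d_1\cdots d_{a-1}$. Put $\ell_1=H$ and $\ell_{j+1}=\ell_j/d_j$. We require $2^{\ell_{j+1}}\ge b_j$.

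**The Documents.** A string $x\in\{0,1\}^H$ has $q_j$ symbols at level $j$, each of $\ell_j$ bits. At level 1 the only symbol is $x$. To obtain level $j+1$, read each level-$j$ symbol as a polynomial of degree less than $d_j$ over the field with $2^{\ell_{j+1}}$ elements, and evaluate it at $b_j$ fixed points.

Let $f_x^{(j)}$ be the law of the following array of bits, indexed by pairs (position, possible symbol) at level $j$. The $q_j$ bits that correspond to the symbols of $x$ equal 1. All other bits are independent, and each equals 1 with probability $p_j$. Define the probability vector
$$f_x=\frac1a\big(f_x^{(1)},\dots,f_x^{(a)}\big),$$
and let $K$ be the convex hull of the vectors $\pm f_x$.

Distinct strings differ in some symbol at every level. So $\|f_x^{(j)}-f_{x'}^{(j)}\|\ge2(1-p_j)\ge1$ for every $j$, and $M(K,1/2)\ge2^H$.

**A Test Depends on Few Symbols.** Fix $j<a$ and a test $u$ on layer $j$. Write $x_i$ for the level-$j$ symbols of $x$. Expand $u$ in the orthonormal basis of products of standardized Bernoulli$(p_j)$ bits. Then
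$$g(x):=\langle u,f_x^{(j)}\rangle=\sum_{S\subset[q_j]}\hat u\big(\{(i,x_i):i\in S\}\big)\,\kappa_j^{|S|},\qquad\sum\hat u^2\le1.$$
Dropping the coefficients of absolute value below $\eta_j$ changes $g$ by at most $\delta$. At most $\eta_j^{-2}$ coefficients remain, and those that can occur in the sum involve at most $R_j$ pairs $(i,\sigma)$. After clipping and rounding, $g$ is uniformly within $2\delta$ of a function $G$ of at most $R_j$ predicates $[x_i=\sigma]$. The values of $G$ are multiples of $\delta$ in $[-1,1]$.

**Imitating It on the Next Layer.** Choose one of the $b_j$ evaluation points $z$ at random. Replace the predicate $[x_i=\sigma]$ by the bit of layer $j+1$ indexed by $((i,z),\sigma(z))$. Under $f_x^{(j+1)}$, this bit differs from the predicate with probability at most
$$d_j/b_j+p_{j+1}=2\delta/R_j.$$
Let $u_z$ be $G$ applied to these bits. By a union bound, for every $x$,
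$$\mathbb E_z\big|\langle u_z,f_x^{(j+1)}\rangle-g(x)\big|\le6\delta.$$

Now let $y=\sum_xc_xf_x$ with $\sum_x|c_x|\le1$, and put $y^{(j)}=\sum_xc_xf_x^{(j)}$. Taking $u=\operatorname{sign}(y^{(j)})$, we find $z$ with
$$\langle u_z,y^{(j+1)}\rangle\ge\|y^{(j)}\|-6\delta.$$
Use these tests on layers $2,\dots,a$, and use zero on layer 1. The combined test has value at least
$$\frac1a\sum_{j<a}\big(\|y^{(j)}\|-6\delta\big)\ge\|y\|-7/a.$$

**Counting.** The test on layer $j+1$ has at most $(q_{j+1}2^{\ell_{j+1}})^{R_j}(2a+1)^{2^{R_j}}$ possibilities. Since $R_j\ell_{j+1}\le H/a^2$, we get
$$\ln\nu(K,7/a)\le H/a+\Gamma,\qquad\Gamma=\sum_{j<a}\big(R_j\ln q_{j+1}+2^{R_j}\ln(2a+1)\big).$$
The number $\Gamma$ does not depend on $H$. Take the least permitted $H$ with $H\ge a\Gamma+a^2$, and put $n=2H/a$. Then $n\ge a$, $\nu(K,7/a)\le e^n$ and $2^H\ge e^{an/3}$. Each level of the recursion involves a bounded number of exponentiations, so $\log^*n\le Ca$. □

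## 7 Conclusion

On a convex family of documents, the nearest-neighbor and mixture detectors have polynomially related worst-case alarm counts at each fixed threshold, up to an iterated logarithm in the threshold. The same loss suffices for duality of entropy for operators into $L_1$, and only constants are lost for the $\ell_p$ and weak $\ell_p$ norms of entropy numbers. The detection results count alarms in the worst case, with the whole past as the dictionary. They do not address typical arrival orders or running time.

Whether duality holds in $L_1$ with absolute constants remains open. By Theorem 3.4, a proof that bounds the entropy of $K$ by that of its tests must use more than the existence of a small norming set.
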